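\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bB}{\mathbb{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator{\rent}{rent}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corr}[theorem]{Corollary}

\title{Online Learning with Hints That Are Good on Average:\\ Optimal Regret on Every Convex Set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online linear optimization with hints, the player is shown a vector that is meant to be correlated with the next cost. On a strongly convex ball such hints reduce the regret from $\sqrt T$ to $\log T$, and a few bad hints can be tolerated. The known robust bounds charge for every bad hint, so they give nothing for a predictor that errs in a constant fraction of the rounds. They are also confined to uniformly convex balls. What is an arbitrary sequence of hints worth on an arbitrary convex set?

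We show that the cumulative correlation between hints and costs governs the answer. For every convex set, every norm, and every rate at which this correlation accumulates, we characterize the minimax regret up to universal constant factors in the regret and in the rate. It is the largest expected length of a martingale in the set, less a charge for its distance from the boundary. In particular, hints that are good on average over every prefix are as useful as hints that are good in every round. One algorithm, told nothing about the hints, is within $O(\log T)$ of optimal for all rates at once. On strongly convex balls, a simple algorithm is within a constant factor. We also determine how many hints must be observed, on the unit ball of any norm.
\end{abstract}

\section{Introduction}

In online linear optimization, an algorithm repeatedly picks a point $x_t$ in a convex set $K$, then sees a cost vector $c_t$ and pays $\ip{c_t}{x_t}$. Its \emph{regret} is the amount by which its total payment exceeds that of the best fixed point. Online convex optimization reduces to this problem. For bounded Euclidean costs, the optimal regret after $T$ rounds is of order $\sqrt T$ \citep{Zin03,CL06}.

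Side information can break this barrier. \citet{HM07} obtained logarithmic regret on the Euclidean ball when one coordinate of each cost is known and bounded away from zero. \citet{DFHJ17} showed that on a strongly convex set it suffices to have a \emph{hint} $h_t$ with correlation $\alpha>0$ with $c_t$ in every round. \citet{BCKP20a} allowed $B$ of the hints to be bad and proved a bound of $O((1+\sqrt B)\log T/\alpha)$, with an extension to uniformly convex balls. They later improved this to $O(\sqrt{B\log T/\alpha}+\log T/\alpha)$ and handled several hint sequences \citep{BCKP20b}. They also showed that on the Euclidean ball it is enough to look at $O(\sqrt T)$ hints \citep{BCKP21}. A related line of work obtains fast rates on curved sets when the costs themselves have a persistent bias \citep{FJ14,HLGS17,Mol20,KAP21,TI24}, and \citet{DGLR26} study a different oracle, noisy probes.

The motivation of \citet{BCKP20a} was to let the hints come from a learning algorithm, which will be right only on average. Counting bad hints does not achieve this. A predictor that points the right way $99\%$ of the time and the opposite way otherwise has $B=\Omega(T)$, and the robust bounds are then no better than having no hints. They showed that average quality suffices in the unconstrained problem, and that under constraints the average over the whole game does not. This leaves open which measure of quality is the right one, and what imperfect hints are worth on a general set.

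\paragraph{Formulation.}
We place no condition on any single hint. The \emph{edge} at time $t$ is
\[
A_t=\max_{0\le s\le t}\Big|\sum_{i=1}^s\ip{c_i}{h_i}\Big|,
\]
so good and bad hints may cancel. A \emph{profile} is a sequence $g=(g_0,\dots,g_T)$ with $g_0=0$ and increments in $[0,1/2]$. Let $V(g)$ be the minimax regret when we are promised only that $A_t\ge g_t$ for all $t$. Let $V^=(g)$ be the minimax regret under the much stronger promise that $\ip{c_t}{h_t}=g_t-g_{t-1}$ in every round. Hints of constant quality correspond to $g_t=\alpha t$.

\paragraph{Our results.}
Define
\begin{equation}\label{eq:L}
\cL(g)=\sup_X\ \E\sum_{t=1}^T\Big(\norm{X_t-X_{t-1}}-(g_t-g_{t-1})\,\mathrm{dist}(X_{t-1},\partial K)\Big),
\end{equation}
where $X$ ranges over martingales with values in $K$. The martingale earns the distance it travels, and pays rent for being in the interior at the rate at which the edge grows. Our main result (Theorem~\ref{thm:main}) is that for every convex body of dimension at least two, every norm, and every profile,
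\[
\tfrac1{38}\,\cL(10g)\ \le\ V^=(g)\ \le\ V(g)\ \le\ 272\,\cL(g/4).
\]
The set need not be curved, symmetric, or related to the norm, and the constants do not depend on the dimension. Thus, up to constant factors in the edge and the regret, reliability in individual rounds is worth nothing. The upper bound uses knowledge of $g$. We also give a single algorithm that knows neither $g$ nor $T$ and has regret $O(\log T)\cdot V^=(g)$ for every profile below the realized edge (Theorem~\ref{thm:adaptive}).

These general algorithms are not computationally efficient. On uniformly convex balls we give a simple parameter-free algorithm (Theorem~\ref{thm:ball}). On the Euclidean ball in dimension $d$, it takes $O(d)$ time per round and has regret
\[
O\Big(1+\inf_{\nu>0}\Big\{\nu+\sum_{t=1}^T\frac{\norm{c_t}^2}{\nu+A_t}\Big\}\Big),
\]
which is optimal up to a constant factor for every profile simultaneously. This gives logarithmic regret for a predictor that is right $51\%$ of the time. It also gives $O(\sqrt{B/\alpha}+\log T/\alpha)$ for $B$ bad hints, a sharper optimistic bound, and a guarantee for hints learned online.

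Finally, we consider hints that have to be requested. On the unit ball of any normed space, about $\cL(0)/\alpha$ requests give the full benefit of the hints, and a small fraction of that number gives essentially none (Theorem~\ref{thm:few}). Here $\cL(0)$ is of the order of the regret without hints.

Several of our tools come from earlier work. Moving along the hint by an amount that vanishes at the boundary is the approach of \citet{DFHJ17} and \citet{BCKP20a}. Learning a scalar multiplier for the hint is due to \citet{Cut19}, and the self-tuned regularization follows \citet{BHR07}. We use minimax duality as in \citet{AABR09} and \citet{RSS12}. The link between regret without hints and martingale inequalities is due to \citet{ST10} and \citet{SST11}, and the maximal length of a bounded martingale was studied by \citet{MZ77}.

\section{Preliminaries}

Let $\bB$ be a real normed space of finite dimension $d\ge2$, with norm $\norm{\cdot}$ and dual norm $\norm{\cdot}_*$. Let $K\subset\bB$ be compact and convex with nonempty interior. Regret and $\cL$ both scale linearly with $K$, so we assume that $K$ has diameter $2$. In round $t$ the algorithm sees $h_t\in\bB$, plays $x_t\in K$, and then sees $c_t\in\bB^*$, where $\norm{h_t}\le1$ and $\norm{c_t}_*\le1$. We write $z_{i:j}=z_i+\dots+z_j$ and
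\[
\regret_T=\sum_{t=1}^T\ip{c_t}{x_t}-\min_{u\in K}\ip{c_{1:T}}{u},\qquad a_t=\ip{c_t}{h_t},\qquad A_t=\max_{0\le s\le t}|a_{1:s}|.
\]
The values $V(g)$ and $V^=(g)$ refer to the expected regret of randomized algorithms that know $g$, on the worst fixed sequence that keeps the promise. Clearly $V^=(g)\le V(g)$. Some bound on the increments of a profile is needed, since a Euclidean hint with correlation $1$ reveals the cost. Outside Section~\ref{sec:few} our algorithms are deterministic, so their guarantees also hold against adaptive adversaries.

For $x\in K$ and $\theta\in\bB^*$, let $\gap_\theta(x)=\ip\theta x-\min_{u\in K}\ip\theta u$. The \emph{depth} of $x$ is
\[
\delta(x)=\min_{\norm\theta_*=1}\gap_\theta(x)=\mathrm{dist}(x,\partial K).
\]
It is concave and $1$-Lipschitz, and takes values in $[0,1]$. We have $x+\delta(x)v\in K$ whenever $\norm v\le1$. On the unit ball, $\delta(x)=1-\norm x$.

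All martingales $X=(X_0,\dots,X_n)$ are defined on a finite probability space with a filtration $(\cF_t)$, start at a deterministic point, and take values in $K$ unless stated otherwise. By concavity, $\E\delta(X_t)$ is nonincreasing in $t$. For any nondecreasing sequence $g$ with $g_0=0$, put
\[
\len(X)=\sum_t\E\norm{X_t-X_{t-1}},\qquad \rent_g(X)=\sum_t(g_t-g_{t-1})\,\E\delta(X_{t-1}),
\]
so that $\cL(g)=\sup_X\{\len(X)-\rent_g(X)\}$ over $T$-step martingales. We also use
\[
\Gamma(g)=\inf_{\nu>0}\Big\{\nu+\sum_{t=1}^T\frac1{\nu+g_t}\Big\},\qquad
\Psi(n,w)=\sup_{X\text{ with $n$ steps}}\big\{\len(X)-w\,\delta(X_0)\big\}.
\]

\begin{lemma}\label{lem:basic}
(i) $\Psi(n,g_n)\le\cL(g)$ for $1\le n\le T$. (ii) For every $n\ge1$ there is an $n$-step martingale in $[0,1]$ that starts at $1/2$ and has expected length at least $\sqrt n/11$.
\end{lemma}
\begin{proof}
(i) Given an $n$-step martingale, replace $X_n$ by a random endpoint of a chord through it, preserving the conditional mean, and stay there afterwards. The length does not decrease, by Jensen's inequality, and the rent is at most $g_n\delta(X_0)$.

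(ii) Let $k=2\lceil\sqrt n\rceil\le4\sqrt n$. Run a simple random walk with steps $\pm1/(2k)$, stopped at $\{0,1\}$. By Kolmogorov's inequality it stops within $n$ steps with probability at most $n/k^2\le1/4$. Its expected length is therefore at least $3n/(8k)\ge\sqrt n/11$.
\end{proof}

\section{Learning on Uniformly Convex Balls}\label{sec:ball}

We begin in the setting of \citet{BCKP20a}, where the algorithm is explicit. Let $q\ge2$ and $1/p+1/q=1$. The space is \emph{$(q,\mu)$-uniformly convex} if $f(x)=\norm x^q/q$ satisfies $f(y)\ge f(x)+\ip{\theta}{y-x}+\frac\mu q\norm{y-x}^q$ for all $x,y$ and $\theta\in\partial f(x)$. Taking $x=0$ shows that $\mu\le1$. Euclidean space has $q=2$ and $\mu=1$.

\begin{theorem}\label{thm:ball}
Let $K$ be the unit ball of a $(q,\mu)$-uniformly convex space. For every $T$ and every sequence of hints and costs, Algorithm~\ref{alg:ball} satisfies
\[
\regret_T\le\frac9{\mu^{p-1}}+18\inf_{\nu>0}\Big\{\nu+\frac1{\mu^{p-1}}\sum_{t=1}^T\frac{\norm{c_t}_*^p}{(\nu+A_t)^{p-1}}\Big\}.
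\]
\end{theorem}

The algorithm is told nothing about the hints. For $q=2$ and constant $\mu$, its regret is always $O(\sqrt T)$, and it is $O(\Gamma(g))$ for every profile $g$ below the edge. Theorem~\ref{thm:disc} gives a matching lower bound for each such $g$.

\paragraph{Outline of the algorithm.}
Let $\rho(x)=(1-\norm x^q)/q$. On $K$ this function is $1$-Lipschitz, and $0\le\rho\le\min\{\delta,1/2\}$. We choose a base point $\bar x_t\in K$ and a multiplier $b_t\in[-1,1]$, and play the feasible point $\bar x_t-b_t\rho(\bar x_t)h_t$. The loss is then exactly $\ell_t(\bar x_t)$, where
\[
\ell_t(x)=\ip{c_t}{x}-b_ta_t\,\rho(x).
\]
When $b_ta_t<0$ this surrogate is not convex. Earlier analyses replace it by a convex function and pay for the difference, which is why they charge for each bad hint. We keep it, because following the leader only requires the \emph{sum} of the surrogates to be convex. Algorithm~\ref{alg:credit} chooses the multipliers and adds a little regularization, so that the total curvature $W_t$, which we call the \emph{credit}, is at least half the edge.

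\begin{algorithm}[ht]
\caption{Converting edge into credit}\label{alg:credit}
\begin{algorithmic}
\STATE \textbf{Parameters:} $p\in(1,2]$ and $\kappa\ge3$. Set $b_1=0$, $\lambda_0=P_0=1$, $W_0=2$.
\FOR{$t=1,2,\dots$}
\STATE Receive $a_t$ and a number $\sigma_t\in[a_t^2,1]$.
\STATE Set $\lambda_t=\kappa\sigma_t/P_{t-1}^{\,p-1}$, \ $P_t=\lambda_{0:t}+A_t$, \ and $W_t=W_{t-1}+b_ta_t+2\lambda_t$.
\STATE Let $b_{t+1}$ be the projection of $b_t+5a_t/P_t$ onto $[-1,1]$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Learning with hints on a uniformly convex ball}\label{alg:ball}
\begin{algorithmic}
\STATE Start Algorithm~\ref{alg:credit} with parameters $p$ and $\kappa=3\mu^{1-p}$.
\FOR{$t=1,2,\dots$}
\STATE Set $\bar x_t=\argmin_{x\in K}\{\ip{c_{1:t-1}}{x}-W_{t-1}\rho(x)\}$.
\STATE Receive $h_t$ and play $x_t=\bar x_t-b_t\rho(\bar x_t)h_t$.
\STATE Receive $c_t$, and send $a_t$ and $\sigma_t=\norm{c_t}_*^p$ to Algorithm~\ref{alg:credit}.
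\ENDFOR
\end{algorithmic}
\end{algorithm}

In Euclidean space, $\bar x_t=-c_{1:t-1}/\max\{W_{t-1},\norm{c_{1:t-1}}\}$, so a round takes $O(d)$ time.

\begin{lemma}\label{lem:credit}
Algorithm~\ref{alg:credit} guarantees $W_t\ge P_t/2$ for all $t$. Moreover, for every $\nu>0$,
\[
\lambda_{0:T}\le\kappa+\nu+2\kappa\sum_{t=1}^T\frac{\sigma_t}{(\nu+A_t)^{p-1}}.
\]
\end{lemma}
\begin{proof}
Projection is nonexpansive, so for every $b\in[-1,1]$,
\[
(b-b_s)a_s\le\frac{P_s}{10}\big((b_s-b)^2-(b_{s+1}-b)^2\big)+\frac{5a_s^2}{2P_s}.
\]
The sequence $P_s$ is nondecreasing and at least $1$, so the last term is at most $\lambda_s$. Over any interval in $[1,t]$, the first terms sum to at most $P_t(1+|b|)^2/10$. Choose $\tau\le t$ with $|a_{1:\tau}|=A_t$. Use $b=\mathrm{sign}(a_{1:\tau})$ on $[1,\tau]$ and $b=0$ on $(\tau,t]$. This gives
\[
\sum_{s\le t}b_sa_s\ge A_t-P_t/2-\lambda_{1:t}.
\]
Adding $2\lambda_{0:t}$ proves the first claim.

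Each $\lambda_t$ is at most $\kappa$. Hence $\lambda_0$ and the terms $\lambda_t$ with $\lambda_{0:t-1}\le\nu$ sum to at most $\nu+\kappa$. In every other round,
$P_{t-1}\ge\max\{\nu,1\}+A_{t-1}\ge(\nu+A_t)/2$, which proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Let $F_t(x)=\ip{c_{1:t}}x-W_t\rho(x)$ and $m_t=\min_KF_t$, so that $F_t=F_{t-1}+\ell_t-2\lambda_t\rho$. By uniform convexity and the optimality of $\bar x_t$,
\[
F_{t-1}(x)\ge m_{t-1}+\frac{\mu W_{t-1}}q\norm{x-\bar x_t}^q\qquad(x\in K).
\]
The function $\ell_t$ is $2\norm{c_t}_*$-Lipschitz, and $2\rho\le1$. Therefore
\begin{align*}
\ell_t(\bar x_t)+m_{t-1}-m_t
&\le\lambda_t+\max_{s\ge0}\Big\{2\norm{c_t}_*s-\frac{\mu W_{t-1}}qs^q\Big\}\\
&=\lambda_t+\frac{(2\norm{c_t}_*)^p}{p(\mu W_{t-1})^{p-1}}\le3\lambda_t,
\end{align*}
where we used $W_{t-1}\ge P_{t-1}/2$ and $2^{2p-1}/p\le4$. Since $m_0\ge-1$ and $m_T\le\min_{u\in K}\ip{c_{1:T}}u$, summing gives $\regret_T\le3\lambda_{0:T}$. Now apply Lemma~\ref{lem:credit}.
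\end{proof}

\subsection{Recovering and improving earlier bounds}

In this subsection $q=2$, $\mu$ is a constant, $T\ge2$, and $C_t=\sum_{s\le t}\norm{c_s}_*^2$.

\begin{corr}\label{cor:prefix}
If $A_t\ge\alpha C_t-Z$ for all $t\le T$, where $\alpha\in(0,1]$ and $Z\ge0$, then Algorithm~\ref{alg:ball} has regret $O\big(1+\sqrt{Z/\alpha}+\log(1+\alpha C_T)/\alpha\big)$.
\end{corr}
\begin{proof}
Take $\nu=1+\sqrt{Z/\alpha}$ in Theorem~\ref{thm:ball}. The rounds with $\alpha C_t\le2Z$ contribute at most $2Z/(\alpha\nu)$ to the sum. In the other rounds $A_t\ge\alpha C_t/2$, so they contribute at most $\int_0^{C_T}(1+\alpha z/2)^{-1}dz$.
\end{proof}

\paragraph{Bad hints.}
If $a_t\ge\alpha\norm{c_t}_*^2$ in all but $B$ rounds, we can take $Z=2B$. The regret is $O(\sqrt{B/\alpha}+\log T/\alpha)$.

\paragraph{Noisy hints.}
Suppose only that $a_t-\alpha\norm{c_t}_*^2$ has nonnegative expectation given the past. Let $Y_t=\frac\alpha2\norm{c_t}_*^2-a_t$, so $|Y_t|\le\frac32\norm{c_t}_*$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ shows that $\exp(\alpha Y_{1:t}/5)$ is a supermartingale. By the maximal inequality, with probability at least $1-\epsilon$ we have $Y_{1:t}\le5\log(1/\epsilon)/\alpha$ for all $t$. On this event the regret is $O\big((\log T+\sqrt{\log(1/\epsilon)})/\alpha\big)$. (When $\alpha$ is known, a logarithmic bound in expectation on the Euclidean ball can also be read off from the abstention algorithm of \citet{BCKP21}.)

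\paragraph{Learned hints.}
Since $a_t$ is linear in $h_t$, the hints can be produced by an ordinary online learner with rewards $\ip{c_t}{\cdot}$. Suppose its regret against a class of predictors is at most $\sqrt{Mt}$ at each time $t$. For $N$ predictors, $M=O(\log N)$ is achievable \citep{CL06}. If some predictor has cumulative correlation at least $\alpha t-Z$ for all $t$, then $A_t\ge\alpha t/2-Z-M/(2\alpha)$. The regret is $O\big(\sqrt{Z/\alpha}+(\sqrt M+\log T)/\alpha\big)$.

\paragraph{Optimism.}
In Euclidean space, $d_t:=\norm{c_t-h_t}^2-\norm{h_t}^2=\norm{c_t}^2-2a_t$. Taking $\alpha=1/2$ gives
\[
\regret_T=O\Big(\log T+\sqrt{\max_{0\le t\le T}d_{1:t}}\Big).
\]
The bound of \citet{BCKP20a} is $O\big(\log T\,\sqrt{1+\sum_t\max\{d_t,0\}}\big)$. In ours the logarithm is additive, and negative terms cancel positive ones.

\section{Learning on Arbitrary Convex Sets}\label{sec:general}

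We now drop all assumptions on the set and the norm beyond those of the preliminaries.

\begin{theorem}\label{thm:main}
For every profile $g$,
\[
\tfrac1{38}\,\cL(10g)\le V^=(g)\le V(g)\le272\,\cL(g/4).
\]
\end{theorem}

\begin{theorem}\label{thm:adaptive}
There is a deterministic algorithm, depending only on $K$ and the norm, such that for every $T$ and every sequence of hints and costs,
\[
\regret_T\le C\Big(\Gamma(A)+\sum_{n\in\{1,2,4,\dots\},\ n<T}\Psi(n,10A_n)\Big),
\]
where $C$ is a universal constant. Consequently $\regret_T=O(\log(2T))\cdot V^=(g)$ for every profile $g$ with $g_t\le A_t$ for all $t$.
\end{theorem}

\paragraph{Outline of the algorithms.}
Both algorithms run Algorithm~\ref{alg:credit} with $p=2$, $\kappa=3$ and $\sigma_t=1$. Since $A_1\le1$ we have $\Gamma(A)\ge1$, so Lemma~\ref{lem:credit} gives
\begin{equation}\label{eq:topup}
\lambda_{0:T}\le9\,\Gamma(A).
\end{equation}
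Fix a concave, $1$-Lipschitz function $\rho$ on $K$ with $0\le\rho\le\delta$, and consider the compact convex set
\[
\widetilde K=\{(x,r):x\in K,\ 0\le r\le\rho(x)\}.
\]
In round $t$ we choose $(\bar x_t,r_t)\in\widetilde K$ and play $x_t=\bar x_t-b_tr_th_t\in K$.

This leads to the following \emph{lifted game}, which has no hints. Its state is a pair $(S,W)\in\bB^*\times\mathbb R$. The player chooses $(\bar x_t,r_t)\in\widetilde K$. The adversary chooses $c_t$ with $\norm{c_t}_*\le1$, and numbers $z_t\in[-1,1]$ and $y_t\ge0$. The player loses $\ip{c_t}{\bar x_t}-z_tr_t$, and the state becomes
\[
S_t=S_{t-1}+c_t,\qquad W_t=W_{t-1}+z_t+y_t.
\]
With $(S_0,W_0)=(0,2)$, $z_t=b_ta_t$ and $y_t=2\lambda_t$, the lifted loss is the true loss and $W_t$ is the credit.

\subsection{Solving the lifted game}

For $F\in\{K,\partial K\}$, let $H_F(S,W)=\max_{x\in F}\{W\rho(x)-\ip Sx\}$.

\begin{lemma}\label{lem:lift}
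Fix $F\in\{K,\partial K\}$ and $w_1,\dots,w_n\ge0$. Let
\[
U=\sup_X\Big\{2\len(X)-\sum_{t=1}^nw_t\,\E[\rho(X_{t-1})-\rho(X_t)]\Big\},
\]
over $n$-step martingales with $X_n\in F$. There is a deterministic strategy such that, whenever $W_{t-1}\ge w_t$ for all $t$,
\[
\sum_{t=1}^n\big(\ip{c_t}{\bar x_t}-z_tr_t\big)+H_F(S_n,W_n)\le H_K(S_0,W_0)+y_{1:n}+U.
\]
If $F=K$, the inequality also holds, with the same $U$, when the game is stopped early.
\end{lemma}
\begin{proof}
Let $U_t(x)$ be the supremum defining $U$, restricted to steps $t+1,\dots,n$ and to martingales started at $X_t=x$. It is bounded on $K$ for $t<n$, while $U_n$ is $0$ on $F$ and $-\infty$ elsewhere. Define
\[
\Phi_t(S,W)=\sup_{x\in K}\{U_t(x)+W\rho(x)-\ip Sx\}.
\]
These functions are finite and convex, hence continuous. We have $\Phi_n=H_F$, $\Phi_0\le H_K+U$, and $\Phi_t(S,W+y)\le\Phi_t(S,W)+y$ for $y\ge0$. If $F=K$, constant martingales show that $\Phi_t\ge H_K$ for all $t$. It therefore suffices to prove that for $W\ge w_t$,
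\begin{equation}\label{eq:step}
\min_{(x,r)\in\widetilde K}\ \max_{\norm c_*\le1,\,|z|\le1}\big\{\ip cx-zr+\Phi_t(S+c,W+z)\big\}\le\Phi_{t-1}(S,W).
\end{equation}
The strategy plays a minimizer, and the lemma follows by telescoping.

Replace $(c,z)$ by a finitely supported distribution. The expected payoff is affine in the distribution, and it is affine and continuous on the compact convex set $\widetilde K$. For such payoffs the minimum and supremum can be exchanged \citep{Fan53}. So we may fix the distribution and then choose $(x,r)$.

For each $(c,z)$ in the support, let $Y=Y(c,z)$ attain the supremum in $\Phi_t(S+c,W+z)$ to within $\epsilon$. Choose $x=\E Y$ and $r=\rho(x)$. The expected payoff is at most
\[
\epsilon+W\rho(x)-\ip Sx+\E\Big[\ip c{x-Y}+z\big(\rho(Y)-\rho(x)\big)-W\big(\rho(x)-\rho(Y)\big)+U_t(Y)\Big].
\]
The first two terms in the bracket sum to at most $2\norm{Y-x}$. By concavity $\E[\rho(x)-\rho(Y)]\ge0$, so replacing $W$ by $w_t$ in the bracket can only increase the expectation. Now $x\to Y$ is a martingale step, and it can be followed by nearly optimal martingales for $U_t(Y)$. Hence the expectation is at most $U_{t-1}(x)$. Letting $\epsilon\to0$ proves \eqref{eq:step}.
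\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound is Theorem~\ref{thm:lower}. For the upper bound, apply Lemma~\ref{lem:lift} with $n=T$, $\rho=\delta$, $F=\partial K$ and $w_t=g_t/2$. Its hypothesis holds because
\[
W_{t-1}\ge P_{t-1}/2\ge(1+A_{t-1})/2\ge A_t/2\ge g_t/2.
\]
Since $\delta(X_T)=0$, summation by parts gives $\sum_tg_t\E[\delta(X_{t-1})-\delta(X_t)]=\rent_g(X)$. Thus $U\le2\cL(g/4)$. Also $H_{\partial K}(S_T,W_T)=-\min_{u\in K}\ip{c_{1:T}}u$ and $H_K(0,2)\le2$. Using \eqref{eq:topup},
\[
\regret_T\le2\lambda_{0:T}+2\cL(g/4)\le18\,\Gamma(g)+2\cL(g/4).
\]
Finally, Theorem~\ref{thm:disc} gives $\Gamma(g)\le15\cL(g)\le15\cL(g/4)$.
\end{proof}

\subsection{Hints of unknown quality}

Without knowledge of $g$ we play in blocks, and the credit has to be carried from one block to the next. We therefore take $F=K$, so the martingale may end in the interior and pays only for the decrease in $\rho$. To control such martingales we bend the depth slightly. Let
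\begin{equation}\label{eq:bend}
\varphi(s)=s-s^2/4,\qquad\rho=\varphi\circ\delta.
\end{equation}
Since $\varphi$ is concave and $1/2\le\varphi'\le1$ on $[0,1]$, this $\rho$ is concave and $1$-Lipschitz, with $0\le\rho\le\delta$. Define
\[
D(n,w)=\sup_{X\text{ with $n$ steps}}\big\{\len(X)-w\,\E[\rho(X_0)-\rho(X_n)]\big\}.
\]
The first lemma moves an interior martingale out to the boundary.

\begin{lemma}\label{lem:push}
For all $w>0$, $D(n,w)\le\Psi(n,w/2)+n/w$.
\end{lemma}
\begin{proof}
Fix $X$, and let $m$ and $s^2$ be the mean and variance of $\delta(X_n)$. Then $m\le\delta(X_0)$, and
\begin{equation}\label{eq:defect}
\E[\rho(X_0)-\rho(X_n)]=\varphi(\delta(X_0))-\varphi(m)+\frac{s^2}4\ge\frac{\delta(X_0)-m}2+\frac{s^2}4.
\end{equation}
Choose unit vectors $\theta\in\bB^*$ and $v\in\bB$ with $\gap_\theta(X_0)=\delta(X_0)$ and $\ip\theta v=1$. Let $M_t=\E[\delta(X_n)\mid\cF_t]$, with $M_0=m$, and let $Y_t=X_t-M_tv$. This is a martingale with $Y_n\in K$, so it stays in $K$. It starts at depth
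\[
\delta(Y_0)\le\gap_\theta(Y_0)=\delta(X_0)-m.
\]
The increments of $M$ are orthogonal, so $\sum_t\E|M_t-M_{t-1}|\le s\sqrt n$. Hence
\[
\len(X)\le\len(Y)+s\sqrt n\le\Psi(n,w/2)+\frac w2\big(\delta(X_0)-m\big)+\frac{ws^2}4+\frac nw.
\]
Subtracting $w$ times \eqref{eq:defect} completes the proof.
\end{proof}

The second lemma shows that a constant factor in the credit changes $D$ by only a constant factor.

\begin{lemma}\label{lem:scale}
For every integer $k\ge1$ and all $w>0$, $D(n,w)\le124k\,D(n,kw)$.
\end{lemma}
\begin{proof}
Given a martingale $X$, replace each of its steps by $N=121k^2+3$ steps, as follows. Suppose the current point is $x$. Sample the next step of $X$, with endpoint $Y$, and move to $(x+Y)/2$. Then follow $x+\pi_j(Y-x)$ for $121k^2$ steps, where $\pi$ is an independent copy of the martingale in Lemma~\ref{lem:basic}(ii). Use one more step to send $\pi$ to $\{0,1\}$, preserving its mean. If it ends at $1$, keep the sampled step and stay at $Y$. If it ends at $0$, we are back at $x$, and we take a freshly sampled step of $X$.

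The step finally taken has the same conditional law as in $X$. So the new martingale $X'$ has the same starting point and terminal law as $X$, and $\len(X')\ge k\len(X)$. Split its $Nn$ steps into $N$ groups of $n$, and condition on the start of each group. This gives
\[
k\big(\len(X)-w\,\E[\rho(X_0)-\rho(X_n)]\big)\le\len(X')-kw\,\E[\rho(X'_0)-\rho(X'_{Nn})]\le N\,D(n,kw).
\]
The lemma follows since $N\le124k^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adaptive}]
Use Lemma~\ref{lem:lift} with $F=K$ and $\rho$ as in \eqref{eq:bend}. The first round is a block of its own, with $w_1=0$ and $U\le4$. For $n=1,2,4,\dots$, the rounds $n+1,\dots,2n$ form a block in which every weight is $P_n/2$. This number is known when the block begins, and by Lemma~\ref{lem:credit} the credit does not fall below it. For this block $U=2D(n,P_n/4)$.

The terms $H_K$ telescope across blocks, and $H_K(S_T,W_T)\ge-\min_{u\in K}\ip{c_{1:T}}u$. Thus
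\[
\regret_T\le4+2\lambda_{0:T}+2\sum_nD(n,P_n/4),
\]
where $n$ ranges over the powers of two below $T$. Lemma~\ref{lem:scale} with $k=80$, followed by Lemma~\ref{lem:push} and $P_n\ge A_n$, gives
\[
D(n,P_n/4)=O\big(\Psi(n,10A_n)+n/P_n\big).
\]
Each round $t\in(n/2,n]$ has $\lambda_t\ge3/P_n$, so $\sum_nn/P_n\le\lambda_{0:T}$. The first claim now follows from \eqref{eq:topup} and $\Gamma(A)\ge1$.

If $g_t\le A_t$ for all $t$, then $\Gamma(A)\le\Gamma(g)\le15V^=(g)$ by Theorem~\ref{thm:disc}. Also $\Psi(n,10A_n)\le\cL(10g)\le38V^=(g)$ by Lemma~\ref{lem:basic}(i) and Theorem~\ref{thm:lower}. This proves the second claim.
\end{proof}

\paragraph{Remark.}
To compute rates, it is usually enough to estimate $\Psi$. The largest term in the sum of Theorem~\ref{thm:adaptive} is a lower bound up to a constant, so no logarithm is lost when the terms grow geometrically. Two examples are proved in Appendix~\ref{app:examples}.

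\begin{corr}\label{cor:examples}
Fix $\alpha\in(0,1/2]$ and let $g_t=\alpha t$. The following hold for both $V(g)$ and $V^=(g)$.
\begin{enumerate}
\item For a fixed set and norm, the minimax regret is $o(\sqrt T)$ if and only if $\partial K$ contains no line segment.
\item On the unit ball of $\ell_q^d$ with $2<q<\infty$, the minimax regret is $\Theta\big((T\min\{T,d\})^{\frac{q-2}{2(q-1)}}\big)$, with constants depending only on $q$ and $\alpha$.
\end{enumerate}
\end{corr}

The two $\ell_q$ lower bounds of \citet{BCKP20a} are the cases $d=2$ and $d=T+1$ of this rate.

\section{Lower Bounds}

In both constructions below, the hints have exactly the prescribed correlation in every round. The sequences are random but do not depend on the algorithm, so the bounds apply to randomized algorithms and fixed sequences. We write $\gamma_t=g_t-g_{t-1}\in[0,1/2]$.

\subsection{No set is easier than the Euclidean ball}

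We add an outward drift to the orthogonal adversary of \citet{ABRT08}. Averaging over rotations then removes the dependence on the shape of $K$.

\begin{theorem}\label{thm:disc}
For every profile $g$, both $V^=(g)$ and $\cL(g)$ are at least $\Gamma(g)/15$.
\end{theorem}
\begin{proof}
Choose $x,x'\in K$ and $\theta^*$ with $\norm{\theta^*}_*=1$ and $\ip{\theta^*}{x-x'}=2$. Let $\Pi\subseteq\bB^*$ be a two-dimensional subspace containing $\theta^*$. By John's theorem, $\Pi$ has a Euclidean norm with $|\theta|\le\norm\theta_*\le\sqrt2|\theta|$. Let $M(\theta)=-\min_{u\in K}\ip\theta u$, and let $\bar M$ be its mean over the Euclidean unit circle of $\Pi$. We have $M(e)+M(-e)\ge|\ip e{x-x'}|$. The functional $e\mapsto\ip e{x-x'}$ has Euclidean norm at least $2$, so $\bar M\ge2/\pi$.

Let $e_0$ be uniform on the circle, and let $\varepsilon_t$ be independent random signs. Writing $e^\perp$ for the rotation of $e$ by a right angle, set
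\[
c_t=\gamma_te_{t-1}+\tfrac12\varepsilon_te_{t-1}^\perp,\qquad e_t=c_{1:t}/|c_{1:t}|.
\]
Then $\norm{c_t}_*\le1$. By the Hahn--Banach theorem, the Euclidean inner product with $e_{t-1}$ extends from $\Pi$ to a vector $h_t\in\bB$ with $\norm{h_t}\le1$. This hint satisfies $\ip{c_t}{h_t}=\gamma_t$.

Each $e_t$ is uniform on the circle. The length $s_t=|c_{1:t}|$ is deterministic, with $s_t^2=(s_{t-1}+\gamma_t)^2+1/4$. Any algorithm has $\E\ip{c_t}{x_t}=\gamma_t\E\ip{e_{t-1}}{x_t}\ge-\gamma_t\E M(e_{t-1})$. Its expected regret is therefore at least
\begin{equation}\label{eq:bayes}
\E\Big[M(c_{1:T})-\sum_t\gamma_tM(e_{t-1})\Big]=\bar M\,(s_T-g_T).
\end{equation}
Let $\nu_t=s_t-g_t$. This sequence increases from $\nu_0=0$, and
\[
\nu_t-\nu_{t-1}=\frac{1/4}{s_t+s_{t-1}+\gamma_t}\ge\frac1{8s_t}\ge\frac1{8(\nu_T+g_t)}.
\]
Summing gives $\Gamma(g)\le9\nu_T$. So \eqref{eq:bayes} is at least $2\Gamma(g)/(9\pi)\ge\Gamma(g)/15$.

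For the claim about $\cL$, fix a value of $e_0$ for which the conditional expectation in \eqref{eq:bayes} is at least its mean. Let $u\in K$ minimize $\ip{c_{1:T}}\cdot$, and let $X_t=\E[u\mid\varepsilon_1,\dots,\varepsilon_t]$. That conditional expectation equals
\[
\sum_t\E\big[-\ip{c_t}{X_t-X_{t-1}}-\gamma_t\gap_{e_{t-1}}(X_{t-1})\big].
\]
Since $\norm{c_t}_*\le1\le\norm{e_{t-1}}_*$, this is at most $\len(X)-\rent_g(X)$.
\end{proof}

Together with Theorem~\ref{thm:ball}, this shows that $V(g)$ and $V^=(g)$ are $\Theta(\Gamma(g))$ on the Euclidean ball. For example, an edge of order $t^\beta$ with $1/2<\beta<1$ gives regret $\Theta(T^{1-\beta})$. If the edge is zero until time $T/2$, the regret is $\Theta(\sqrt T)$, which explains why a good average over the whole game is not enough.

\subsection{An adversary from any martingale}

\begin{theorem}\label{thm:lower}
For every profile $g$, $V^=(g)\ge\cL(10g)/38$.
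\end{theorem}
\begin{proof}
Fix a $T$-step martingale $X$, and write $\Delta_t=X_t-X_{t-1}$. The comparator will be $X_T$. Choose $\cF_t$-measurable $\zeta_t$ with $\norm{\zeta_t}_*\le1$ and $\ip{\zeta_t}{\Delta_t}=\norm{\Delta_t}$. Then $\xi_t=\zeta_t-\E[\zeta_t\mid\cF_{t-1}]$ satisfies
\begin{equation}\label{eq:xi}
\norm{\xi_t}_*\le2,\qquad\E[\xi_t\mid\cF_{t-1}]=0,\qquad\E\ip{\xi_t}{\Delta_t}=\E\norm{\Delta_t}.
\end{equation}
Choose $\cF_{t-1}$-measurable unit vectors $\theta_t$ and $h_t$ with $\gap_{\theta_t}(X_{t-1})=\delta(X_{t-1})$ and $\ip{\theta_t}{h_t}=1$. The hint is $h_t$, and the cost is
\[
c_t=\gamma_t\theta_t-\tfrac18\big(\xi_t-\ip{\xi_t}{h_t}\theta_t\big).
\]
Then $\norm{c_t}_*\le1$, $\ip{c_t}{h_t}=\gamma_t$, and $\E[c_t\mid\cF_{t-1}]=\gamma_t\theta_t$.

Let $m_t=\ip{\theta_t}{\Delta_t}$, which has conditional mean zero. The action $x_t$ depends only on $\cF_{t-1}$ and the algorithm's own randomness. Hence
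\begin{align}
\E\ip{c_t}{x_t-X_T}&=\gamma_t\E\ip{\theta_t}{x_t-X_{t-1}}-\E\ip{c_t}{\Delta_t}\notag\\
&\ge-\gamma_t\E\delta(X_{t-1})+\tfrac18\E\norm{\Delta_t}-\tfrac14\E|m_t|.\label{eq:round}
\end{align}
It remains to bound the motion $m_t$ normal to the boundary. Take $\varphi$ and $\rho$ from \eqref{eq:bend}. We have $\delta(X_t)\le\gap_{\theta_t}(X_t)=\delta(X_{t-1})+m_t\le2$, and $\varphi$ is increasing on $[0,2]$. Thus
\[
\E\rho(X_t)\le\E\varphi\big(\delta(X_{t-1})+m_t\big)=\E\rho(X_{t-1})-\tfrac14\E m_t^2.
\]
For $\nu>0$, use $|m_t|\le(\nu+g_t)m_t^2/4+1/(\nu+g_t)$ and sum by parts. Since $0\le\rho\le\delta\le1$,
\begin{align*}
\sum_t\E|m_t|&\le\sum_t(\nu+g_t)\,\E[\rho(X_{t-1})-\rho(X_t)]+\sum_t\frac1{\nu+g_t}\\
&\le\rent_g(X)+\nu+\sum_t\frac1{\nu+g_t}.
\end{align*}
Optimizing over $\nu$ and summing \eqref{eq:round}, we obtain
\[
V^=(g)\ge\tfrac18\len(X)-\tfrac54\rent_g(X)-\tfrac14\Gamma(g).
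\]
The supremum over $X$ gives $\cL(10g)\le8V^=(g)+2\Gamma(g)$. By Theorem~\ref{thm:disc}, this is at most $38V^=(g)$.
\end{proof}

\section{Learning with Few Hints}\label{sec:few}

We now let the algorithm decide when to look at a hint, as in \citet{BCKP21}. In each round, the adversary draws $(c_t,h_t)$ from a distribution that may depend on the past, with conditional expectation $\E\ip{c_t}{h_t}\ge\alpha$. The algorithm knows $\alpha\in(0,1/2]$ and $T$. It decides whether to \emph{query} $h_t$ using the past and a fresh private coin, and it always sees $c_t$ after playing. Let $g_t=\alpha t$ and $L=\cL(0)$. By Theorem~\ref{thm:main}, the minimax regret without hints is $\Theta(L)$.

\begin{theorem}\label{thm:few}
Let $K$ be the unit ball of $\bB$. There is an algorithm with expected regret at most $1+2\cL(g/4)$ that makes at most $1+4L/\alpha$ queries in expectation. Conversely, an algorithm that makes at most $Q$ queries in expectation against every adversary has worst-case expected regret at least $L/4-\alpha Q$.
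\end{theorem}

Even with all $T$ hints, the regret is at least $\cL(10g)/38$. The threshold for the number of queries is thus $\Theta(L/\alpha)$. In the Euclidean case $L=\Theta(\sqrt T)$, and this is the threshold found by \citet{BCKP21}.

\begin{proof}
Run the strategy of Lemma~\ref{lem:lift} with $\rho=\delta$, $F=\partial K$ and $w_t=\alpha t/2$. Feed it the true costs together with $S_0=0$, $W_0=z_t=\alpha/2$ and $y_t=0$. As in the proof of Theorem~\ref{thm:main}, for $\tau=T$ we get
\begin{equation}\label{eq:few}
\sum_{t\le\tau}\Big(\ip{c_t}{\bar x_t}-\frac\alpha2r_t\Big)+\norm{c_{1:\tau}}_*\le1+2\cL(g/4).
\end{equation}
The same holds for every $\tau<T$. To see this, continue the sequence after time $\tau$ with costs of norm $\alpha/2$ in the direction of $c_{1:\tau}$, or in any fixed direction if $c_{1:\tau}=0$. Since $\norm{\bar x_t}+r_t\le1$, the left side of \eqref{eq:few} does not decrease in these rounds.

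In round $t$, with probability $r_t$ we query and play $-h_t$. Otherwise we play $\bar x_t/(1-r_t)\in K$. Given the past, the expected loss is at most that of $\ip{c_t}{\bar x_t}-\alpha r_t$. We do this through the first round $\tau$ with $r_{1:\tau}\ge4L/\alpha$, or through $\tau=T$ if there is none. The expected number of queries is $\E r_{1:\tau}\le1+4L/\alpha$.

If $\tau<T$, we switch to a strategy without hints whose regret on the remaining rounds is at most $2L$. Lemma~\ref{lem:lift} with $\rho=0$, $F=K$ and zero weights provides one. In this case $2L\le\frac\alpha2r_{1:\tau}$, so the extra regret is covered by the half of the gain $\alpha r_{1:\tau}$ that \eqref{eq:few} does not use. This proves the upper bound.

For the lower bound, fix a martingale $X$ and take $\xi_t$ as in \eqref{eq:xi}. Fix unit vectors with $\ip\theta v=1$, and let $\varepsilon_t$ be random signs independent of each other and of $X$. Set $h_t=\varepsilon_tv$ and $c_t=\alpha\varepsilon_t\theta-\xi_t/4$. Then $\norm{c_t}_*\le1$, and the conditional expected correlation is $\alpha$. The conditional expected loss is $0$ in a round without a query, and at least $-\alpha$ in a round with one. The comparator $X_T$ has expected loss $-\len(X)/4$. Take the supremum over $X$.
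\end{proof}

\section{Conclusions}

The value of directional hints is governed by how fast their correlation with the costs accumulates, through the single geometric quantity \eqref{eq:L}. This holds on every convex set, and it lets the hints come from any predictor with a sustained advantage, however often it errs. Two questions remain. Our strategies for general sets solve a minimax problem in each round, and we do not know for which sets beyond uniformly convex balls they can be made efficient. We also do not know whether the factor $\log T$ in Theorem~\ref{thm:adaptive} is ever a necessary price for not knowing the profile.

\begin{thebibliography}{99}\small
\bibitem[Abernethy et~al.(2008)]{ABRT08} J.~Abernethy, P.~Bartlett, A.~Rakhlin, and A.~Tewari. Optimal strategies and minimax lower bounds for online convex games. In \emph{COLT}, 2008.
\bibitem[Abernethy et~al.(2009)]{AABR09} J.~Abernethy, A.~Agarwal, P.~Bartlett, and A.~Rakhlin. A stochastic view of optimal regret through minimax duality. In \emph{COLT}, 2009.
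\bibitem[Bartlett et~al.(2007)]{BHR07} P.~Bartlett, E.~Hazan, and A.~Rakhlin. Adaptive online gradient descent. In \emph{NIPS}, 2007.
\bibitem[Bhaskara et~al.(2020a)]{BCKP20a} A.~Bhaskara, A.~Cutkosky, R.~Kumar, and M.~Purohit. Online learning with imperfect hints. In \emph{ICML}, 2020. arXiv:2002.04726.
\bibitem[Bhaskara et~al.(2020b)]{BCKP20b} A.~Bhaskara, A.~Cutkosky, R.~Kumar, and M.~Purohit. Online linear optimization with many hints. In \emph{NeurIPS}, 2020. arXiv:2010.03082.
\bibitem[Bhaskara et~al.(2021)]{BCKP21} A.~Bhaskara, A.~Cutkosky, R.~Kumar, and M.~Purohit. Logarithmic regret from sublinear hints. In \emph{NeurIPS}, 2021. arXiv:2111.05257.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{CL06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[Cutkosky(2019)]{Cut19} A.~Cutkosky. Combining online learning guarantees. In \emph{COLT}, 2019.
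\bibitem[Dekel et~al.(2017)]{DFHJ17} O.~Dekel, A.~Flajolet, N.~Haghtalab, and P.~Jaillet. Online learning with a hint. In \emph{NIPS}, 2017.
\bibitem[Di~Gregorio et~al.(2026)]{DGLR26} S.~Di~Gregorio, A.~Gupta, S.~Leonardi, and M.~Russo. Online convex optimization with sublinear noisy probes. arXiv:2606.14640, 2026.
\bibitem[Fan(1953)]{Fan53} K.~Fan. Minimax theorems. \emph{Proc. Natl. Acad. Sci.}, 39:42--47, 1953.
\bibitem[Flajolet and Jaillet(2014)]{FJ14} A.~Flajolet and P.~Jaillet. No-regret learnability for piecewise linear losses. arXiv:1411.5649, 2014.
\bibitem[Hazan and Megiddo(2007)]{HM07} E.~Hazan and N.~Megiddo. Online learning with prior knowledge. In \emph{COLT}, 2007.
\bibitem[Huang et~al.(2017)]{HLGS17} R.~Huang, T.~Lattimore, A.~Gy\"orgy, and C.~Szepesv\'ari. Following the leader and fast rates in linear prediction: Curved constraint sets and other regularities. arXiv:1702.03040, 2017.
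\bibitem[Kerdreux et~al.(2021)]{KAP21} T.~Kerdreux, A.~d'Aspremont, and S.~Pokutta. Projection-free optimization on uniformly convex sets. In \emph{AISTATS}, 2021.
\bibitem[Mertens and Zamir(1977)]{MZ77} J.-F.~Mertens and S.~Zamir. The maximal variation of a bounded martingale. \emph{Israel J. Math.}, 27:252--276, 1977.
\bibitem[Molinaro(2020)]{Mol20} M.~Molinaro. Curvature of feasible sets in offline and online optimization. arXiv:2002.03213, 2020.
\bibitem[Rakhlin et~al.(2012)]{RSS12} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Relax and randomize: From value to algorithms. In \emph{NIPS}, 2012.
\bibitem[Srebro et~al.(2011)]{SST11} N.~Srebro, K.~Sridharan, and A.~Tewari. On the universality of online mirror descent. In \emph{NIPS}, 2011.
\bibitem[Sridharan and Tewari(2010)]{ST10} K.~Sridharan and A.~Tewari. Convex games in Banach spaces. In \emph{COLT}, 2010.
\bibitem[Tsuchiya and Ito(2024)]{TI24} T.~Tsuchiya and S.~Ito. Fast rates in stochastic online convex optimization by exploiting the curvature of feasible sets. arXiv:2402.12868, 2024.
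\bibitem[Zinkevich(2003)]{Zin03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.
\end{thebibliography}

\appendix
\section{Proof of Corollary~\ref{cor:examples}}\label{app:examples}

For $g_t=\alpha t$ we have $\Gamma(g)=O(\log(2T)/\alpha)$. Lemma~\ref{lem:basic}(i) and Theorems~\ref{thm:adaptive} and~\ref{thm:lower} give
\begin{equation}\label{eq:sandwich}
\tfrac1{38}\Psi(T,10\alpha T)\le V^=(g)\le V(g)\le C\Big(\Gamma(g)+\sum_{n\in\{1,2,4,\dots\},\ n<T}\Psi(n,10\alpha n)\Big).
\end{equation}
If $|\cdot|$ is a Euclidean norm with $\norm\cdot\le|\cdot|$, then orthogonality of increments gives, for every $n$-step martingale,
\begin{equation}\label{eq:orth}
\len(X)\le\sqrt{n\,\E|X_n-X_0|^2}.
\end{equation}

\paragraph{Part 1.}
If $\partial K$ contains a segment, run the martingale of Lemma~\ref{lem:basic}(ii) on it. It starts at depth zero, so $\Psi(T,w)=\Omega(\sqrt T)$ for every $w$.

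Otherwise, midpoints of distinct points of $K$ have positive depth. By compactness, for each $\epsilon>0$ there is $C_\epsilon$ such that $|x-y|^2\le\epsilon^2+C_\epsilon\delta(\frac{x+y}2)$ for all $x,y\in K$. By concavity, $\E\delta(\frac{X_0+X_n}2)\le\delta(X_0)$. So \eqref{eq:orth} gives $\len(X)\le\epsilon\sqrt n+\sqrt{nC_\epsilon\delta(X_0)}$, and therefore
\[
\Psi(n,10\alpha n)\le\epsilon\sqrt n+\frac{C_\epsilon}{40\alpha}.
\]
By \eqref{eq:sandwich}, $\limsup_TV(g)/\sqrt T=O(\epsilon)$, and $\epsilon$ is arbitrary.

\paragraph{Part 2.}
Constants below depend only on $q$ and $\alpha$. The space $\ell_q^d$ is $(q,\mu)$-uniformly convex with $\mu$ depending only on $q$, as one sees by summing the scalar inequality over coordinates. Let $r=\delta(X_0)$. Apply uniform convexity to each step of $X$, and separately to the single step $X_0\to X_n$. Since $1-\norm{X_0}^q\le qr$, this gives
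\[
\sum_t\E\norm{X_t-X_{t-1}}^q\le qr/\mu,\qquad\E\norm{X_n-X_0}^q\le qr/\mu.
\]
The first bound and H\"older's inequality give $\len(X)=O(n^{1/p}r^{1/q})$. The second bound, together with \eqref{eq:orth} and $\norm x_q\le\norm x_2\le d^{1/2-1/q}\norm x_q$, gives $\len(X)=O(\sqrt n\,d^{1/2-1/q}r^{1/q})$. Thus $\len(X)=O(Mr^{1/q})$, where
\[
M=\sqrt n\,\min\{n,d\}^{1/2-1/q}\le n.
\]

This order is attained for every $r\in(0,1]$. Let $k=\min\{n,d-1\}$, and start at the point whose last coordinate is $1-r$ and whose other coordinates are zero. Move each of the first $k$ coordinates in turn for $\lfloor n/k\rfloor$ steps within $[-(r/k)^{1/q},(r/k)^{1/q}]$, using Lemma~\ref{lem:basic}(ii). The martingale stays in the ball because $(1-r)^q+r\le1$, and its length is $\Omega(Mr^{1/q})$.

Now maximize over $r$. For the lower bound, take $r$ to be a small constant times $(M/n)^p$. We obtain
\[
\Psi(n,10\alpha n)=\Theta(M^pn^{1-p})=\Theta\Big((n\min\{n,d\})^{\frac{q-2}{2(q-1)}}\Big).
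\]
These values grow geometrically along powers of two, and at $n=T$ they dominate $\Gamma(g)$. The two sides of \eqref{eq:sandwich} therefore agree up to a constant factor. \qed

\end{document}
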